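\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{A short convergence proof for greedy stochastic algorithms in entropy-regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Greedy Stochastic Sinkhorn algorithms of Abid and Gower solve entropy-regularized optimal transport problems by rescaling one random row or column at a time. Their convergence theorem gives an expected $\ell_1$ error of $\epsilon$ within $28n\epsilon^{-2}\log(s/\ell)$ steps, where $s$ is the sum and $\ell$ the minimum of the entries of the input matrix. We prove it from scratch in under a page, with $24$ in place of $28$. The proof needs no dual minimizer, no existence theorem for matrix scalings and no appeal to Pinsker's inequality. The theorem tacitly assumes that the starting matrix has total mass one, and we show that it is false for arbitrary mass. We then prove a bound for arbitrary mass, which recovers the constant $28$ for the usual transport kernels when $\epsilon\le 1$.
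\end{abstract}

\section{Introduction}

Entropic regularization turns optimal transport into a matrix scaling problem, which can be solved by alternately rescaling all rows and all columns \citep{Cuturi}. The Greenkhorn algorithm of \citet{AWR} rescales only the row or column that is furthest from its target. \citet{AG} replaced this choice by a random one that favours large violations, and gave one convergence theorem for the whole resulting family.

Their proof is assembled from four lemmas and two imported propositions. Behind the first proposition stands the theorem of \citet{Sinkhorn} that an exact scaling exists. Behind the second stand Pinsker's inequality and an extension of it to vectors of unequal mass.

\textbf{Our contribution}: We remove both dependencies. First, we measure progress against the product coupling $rc^\top$ instead of the unknown solution. The iterates do not in general converge to $rc^\top$, but every step reduces their divergence from it by exactly the violation that was corrected. Both bounds needed on this divergence can be read off from its definition. Second, we pass from violations to the expected $\ell_1$ error with one Cauchy--Schwarz inequality, in which the unknown mass of the iterate is controlled by the error itself. The complete proof is in Sections~\ref{sec:lemmas} and~\ref{sec:proof}. Sections~\ref{sec:var} and~\ref{sec:unnorm} give further results and are not needed for it.

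\subsection{Entropic optimal transport as matrix scaling}

Let $r,c\in\R^n_+$ be probability vectors, $C\in\R_+^{n\times n}$ a cost matrix and $\lambda>0$. Put $A=e^{-\lambda C}$, entry by entry. The regularized transport problem asks for $u,v\in\R^n_+$ such that $D(u)AD(v)$ has row sums $r$ and column sums $c$, where $D(u)$ is the diagonal matrix with diagonal $u$. From now on $A$ is any $n\times n$ matrix with positive entries, and
\[
s\eqdef\sum_{i,j}A_{ij},\qquad \ell\eqdef\min_{i,j}A_{ij}.
\]

\textbf{Notation:} A nonnegative matrix $M$ has row sums $r(M)$, column sums $c(M)$ and total mass $\norm{M}_1$. The transport polytope $U_{r,c}$ consists of those $M$ with $r(M)=r$ and $c(M)=c$, and the error of $M$ is
\[
\dist(M,U_{r,c})\eqdef\norm{r(M)-r}_1+\norm{c(M)-c}_1 .
\]
The \emph{violation} of a target $x$ by a value $y$ is
\[
\rho(x,y)\eqdef y-x+x\log\frac xy .
\]
Terms $x\log(\cdot)$ are zero when $x=0$, so that $\rho(0,y)=y$.

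\subsection{Earlier analyses}

The outline of our proof is not new. The decreasing potential and its exact decrement come from \citet{AWR}, and the use of Chebyshev's sum inequality for the sampling comes from \citet{AG}. Our potential differs from their dual objective by a constant, so its nonnegativity is an instance of weak duality. Its decrement is the Pythagorean identity of \citet{Bregman} and \citet{Csiszar}. \citet{CK} used that identity to simplify the analysis of the Sinkhorn algorithm, with the exact scaling as reference point. \citet{KS} study greedy and random Bregman projections in general.

The closest treatment of a random rule that we know is by \citet{vA}. They analyse uniform sampling and bound the potential without assuming an exact scaling. They also prove the generalized Pinsker inequality $\sum_i\rho(p_i,q_i)\ge\norm{p-q}_1-\log(1+\norm{p-q}_1)$ for a probability vector $p$ and a positive vector $q$. We get by with a weaker estimate of this kind, which can be derived on the spot. The device of a pointwise bound followed by Cauchy--Schwarz is familiar from the proof of Pinsker's inequality by \citet{Kemperman}.

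Rates of order $1/\epsilon$ are known for Greenkhorn \citep{LHJ,LYW} and for a semi-stochastic method \citep{Lee}. Those proofs combine a descent estimate like the one below with additional bounds on the dual iterates. We do not pursue such rates.

\section{Greedy Stochastic Sinkhorn}

Number the rows $1,\dots,n$ and the columns $n+1,\dots,2n$. For the $k$th iterate $A^k=D(u^k)AD(v^k)$, collect the targets, the current sums and the violations as
\[
a\eqdef(r,c),\qquad b^k\eqdef\big(r(A^k),c(A^k)\big),\qquad \rho^k_i\eqdef\rho(a_i,b^k_i).
\]
Thus $\sum_{i=1}^{2n}a_i=2$ and $\dist(A^k,U_{r,c})=\sum_{i=1}^{2n}|a_i-b^k_i|$.

\begin{definition}[\citealp{AG}]\label{def:psi}
An \emph{increasing probability function} is a map on $\R^{2n}_+$ of the form $\Psi_i(h)=g(h_i)/\sum_{j=1}^{2n}g(h_j)$, where $g:\R_+\to\R_+$ is nondecreasing and $g(x)>0$ for $x>0$.
\end{definition}

Examples are $g(x)=1$, $g(x)=x^\alpha$ and $g(x)=e^{x/T}$, with $\alpha,T>0$. Step $k$ of the algorithm is as follows.
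\begin{enumerate}
\item Draw $I\in\{1,\dots,2n\}$ from the distribution $\Psi(\rho^k)$.
\item Rescale row or column $I$ so that its sum becomes $a_I$. That is, set $u_I=r_I/(Av)_I$ if $I\le n$, and $v_{I-n}=c_{I-n}/(A^\top u)_{I-n}$ otherwise.
\end{enumerate}
If the denominator of $\Psi$ vanishes, then all violations are zero and any $I$ will do. From a positive start, $u_i$ stays positive whenever $r_i>0$, and $v_j$ whenever $c_j>0$. Hence the updates are well defined and all quantities below are finite. As in the original analysis, the sequence $A^k$ is continued for all $k\ge0$. The stopping test is treated in Section~\ref{sec:var}.

Until Section~\ref{sec:unnorm} we start from $A^0=A/s$, that is, from $u^0=\one/s$ and $v^0=\one$.

\section{Convergence analysis}

The following is Theorem~2 of \citet{AG}, with a smaller constant.

\begin{theorem}\label{theo:main}
Let $A^0=A/s$ and let $\Psi$ be any increasing probability function. For every $\epsilon>0$ there is an integer $k\ge0$ with
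\[
k\le\frac{24n}{\epsilon^2}\log\left(\frac s\ell\right)
\qquad\text{and}\qquad
\E{\dist(A^k,U_{r,c})}\le\epsilon .
\]
\end{theorem}

Two comments on the statement are in order.
\begin{enumerate}
\item The proof also gives the constant $8+4\epsilon$, which is better for $\epsilon<4$.
\item The pseudocode of \citet{AG} starts from $A^0=A$. Their proof, however, takes the bound $\log(s/\ell)$ from Lemma~3 of \citet{AWR}, which is proved for $A^0=A/s$. With $A^0=A$ the printed statement is false (Proposition~\ref{prop:false}). Theorem~\ref{theo:unnorm} gives a correct statement for that start.
\end{enumerate}

\subsection{Useful lemmas}\label{sec:lemmas}

The first lemma compares one violation with the corresponding error.

\begin{lemma}\label{lem:scalar}
Whenever $\rho(x,y)$ is finite, it is nonnegative and
\[
(x-y)^2\le 2\rho(x,y)\,\big(x+|x-y|\big).
\]
\end{lemma}
\begin{proof}
The number $\rho(x,y)$ is the integral of $|t-x|/t$ over the interval between $x$ and $y$. On this interval $t\le x+|x-y|$, and the integral of $|t-x|$ is $(x-y)^2/2$.
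\end{proof}

The second concerns the divergence from the product coupling,
\begin{equation}\label{eq:phi}
\Phi(M)\eqdef\sum_{i,j}\rho(r_ic_j,M_{ij})
=\norm{M}_1-1+\sum_{i,j}r_ic_j\log\frac{r_ic_j}{M_{ij}},
\end{equation}
which is nonnegative because $\rho$ is.

\begin{lemma}\label{lem:phi}
We have $\Phi(A/s)\le\log(s/\ell)$. If step $k$ draws the index $I$, then $\Phi(A^k)-\Phi(A^{k+1})=\rho^k_I$.
\end{lemma}
\begin{proof}
For $M=A/s$ the mass is $1$, each logarithm in \eqref{eq:phi} is at most $\log(s/\ell)$, and the weights $r_ic_j$ sum to $1$.

Step $k$ multiplies one row or column by $a_I/b^k_I$, and the weights along it sum to $a_I$. So the mass drops by $b^k_I-a_I$ and the last sum in \eqref{eq:phi} drops by $a_I\log(a_I/b^k_I)$. The total drop is $\rho^k_I$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:proof}

\begin{proof}
Write $D_k=\E{\dist(A^k,U_{r,c})}$ and $F_k=\E{\Phi(A^k)}$. Let $\mu$ be the average of $\rho^k_1,\dots,\rho^k_{2n}$. Since $g$ is nondecreasing,
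\[
\sum_i g(\rho^k_i)(\rho^k_i-\mu)=\sum_i\big(g(\rho^k_i)-g(\mu)\big)(\rho^k_i-\mu)\ge0,
\]
that is, $\E{\rho^k_I\mid A^k}\ge\mu$. By Lemma~\ref{lem:phi},
\begin{equation}\label{eq:drift}
\mathbf{E}\sum_i\rho^k_i\le 2n\,(F_k-F_{k+1}).
\end{equation}
Now use Lemma~\ref{lem:scalar} and apply Cauchy--Schwarz to the sum and the expectation together:
\begin{equation}\label{eq:key}
D_k^2\le \mathbf{E}\Big[\sum_i2\rho^k_i\Big]\;\mathbf{E}\Big[\sum_i\big(a_i+|a_i-b^k_i|\big)\Big]
\overset{\eqref{eq:drift}}{\le}4n\,(F_k-F_{k+1})\,(2+D_k).
\end{equation}
The function $x^2/(2+x)$ increases on $\R_+$, so each step with $D_k>\epsilon$ lowers $F_k$ by at least $\epsilon^2/((8+4\epsilon)n)$. Since $F_k\ge0$, there is a first $k$ with $D_k\le\epsilon$, and it satisfies
\begin{equation}\label{eq:count}
k\le\frac{(8+4\epsilon)\,n}{\epsilon^2}\,F_0 .
\end{equation}
As $F_0\le\log(s/\ell)$, this proves the theorem for $\epsilon\le4$. For $\epsilon>4$ take $k=0$, because $D_0\le\norm{a}_1+\norm{b^0}_1=4$.
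\end{proof}

\begin{corollary}
Theorem~\ref{theo:main} also holds for Greenkhorn, which chooses $I$ to maximize $\rho^k_I$.
\end{corollary}
\begin{proof}
The sampling rule entered only through $\E{\rho^k_I\mid A^k}\ge\mu$, and a maximum is at least an average.
\end{proof}

\subsection{Variance, last iterate and stopping time}\label{sec:var}

The error never increases, a fact known for the classical Sinkhorn iteration \citep{Pukelsheim}. Adding this observation gives the variance theorem of \citet{AG}, now for every iterate, together with a bound on the running time.

\begin{theorem}
In the setting of Theorem~\ref{theo:main}, let $\delta_k=\dist(A^k,U_{r,c})$ and let $\tau$ be the first $k$ with $\delta_k<\epsilon$. Then for all $k\ge0$,
\[
\mathrm{Var}(\delta_k)\le\E{\delta_k^2}\le\frac{24n}{k+1}\log\left(\frac s\ell\right),
\qquad\text{and}\qquad
\E{\tau}\le\frac{24n}{\epsilon^2}\log\left(\frac s\ell\right).
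\]
\end{theorem}
\begin{proof}
Rescaling row $I$ moves its entries by $|a_I-b^k_I|$ in total. It removes this amount from the row error and adds at most this amount to the column error. Columns behave in the same way, so $\delta_{k+1}\le\delta_k\le4$. Lemma~\ref{lem:scalar} and Cauchy--Schwarz give $\delta_k^2\le2(2+\delta_k)\sum_i\rho^k_i\le12\sum_i\rho^k_i$. Summing \eqref{eq:drift}, we obtain
\[
\mathbf{E}\sum_{j\ge0}\delta_j^2\le24n\log\left(\frac s\ell\right).
\]
The sum on the left is at least $(k+1)\delta_k^2$, and also at least $\tau\epsilon^2$.
\end{proof}

\section{Starting without normalization}\label{sec:unnorm}

In this section $A^0=A$, as in the pseudocode of \citet{AG}.

\subsection{A counterexample}

\begin{proposition}\label{prop:false}
Let $n\ge2$, $\epsilon>0$, $g\equiv1$ and $A^0=A=t\one\one^\top$. If $t$ is large enough, then $\E{\dist(A^k,U_{r,c})}>\epsilon$ for all $k\le28n\epsilon^{-2}\log(s/\ell)$. The same holds for $t=1$ and $\epsilon=6$ if $n$ is large enough.
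\end{proposition}
\begin{proof}
With probability $(1-1/n)^k$, the first $k$ steps draw neither the row nor the column of a given entry, which then keeps its value. Since $\dist(M,U_{r,c})\ge2\norm{M}_1-2$, we get
\begin{equation}\label{eq:lower}
\E{\dist(A^k,U_{r,c})}\ge2s\,(1-1/n)^k-2 .
\end{equation}
Here $s=tn^2$, while $s/\ell=n^2$ does not depend on $t$. This proves the first claim. In the second, $k\le\frac{14}{9}n\log n$, so $s(1-1/n)^k\ge n^{4/9-o(1)}$.
\end{proof}

So the bound must depend on the scale of $A$. The case $t=1$ is the kernel of the cost $C=0$, so even for transport kernels the printed bound needs a restriction on $\epsilon$.

\subsection{Convergence from any scale}

The scale of $A$ costs only an initial phase whose length does not depend on $\epsilon$.

\begin{theorem}\label{theo:unnorm}
Let $n\ge2$, $A^0=A$ and $B=s-1+\log(1/\ell)$. For every increasing probability function and every $\epsilon>0$, there is an integer
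\[
0\le k\le\lceil2n\log B\rceil+\frac{(16+8\epsilon)\,n}{\epsilon^2}\log\left(\frac s\ell\right)
\]
with $\E{\dist(A^k,U_{r,c})}\le\epsilon$. If $\ell\le1\le s$ and $\epsilon\le1$, this bound is at most $27n\epsilon^{-2}\log(s/\ell)$.
\end{theorem}

This has the following consequences.
\begin{enumerate}
\item The condition $\ell\le1\le s$ holds for $A=e^{-\lambda C}$ as soon as $C$ has a zero entry, and in particular for every distance matrix. For these kernels and $\epsilon\le1$, the printed theorem is true as it stands.
\item For any other positive $A$ with $n\ge2$, it is true once $\epsilon$ is small enough.
\item By \eqref{eq:lower}, an initial phase of order $n\log s$ cannot be avoided when $s$ is large.
\end{enumerate}

We need one more property of the product coupling. It rests on the invariance of cross ratios under scaling, which is also the basis of the analysis of \citet{FL}.

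\begin{lemma}\label{lem:cross}
Let $n\ge2$ and $K=s^2/(4\ell^2)$. Then $\Phi(A^k)\le\log K+\sum_i\rho^k_i$.
\end{lemma}
\begin{proof}
Note that $K\ge4$. The ratio $A_{iq}A_{pj}/(A_{ij}A_{pq})$ is at most $K$: it equals $1$ if $p=i$ or $q=j$, and otherwise its numerator is a product of two entries whose sum is at most $s$. Put $M=A^k$ and $m=\norm{M}_1$. Since $M$ is a diagonal scaling of $A$, we have $M_{iq}M_{pj}\le KM_{ij}M_{pq}$. Summing over $p$ and $q$ gives $r_i(M)c_j(M)\le KmM_{ij}$. Inserting this in \eqref{eq:phi},
\begin{align*}
\Phi(M)&\le m-1+\log(Km)+\sum_{i=1}^{2n}a_i\log\frac{a_i}{b^k_i}\\
&=\log K+\sum_{i=1}^{2n}\rho^k_i-(m-1-\log m),
\end{align*}
and the last bracket is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:unnorm}]
Put $L=\log(s/\ell)$. By \eqref{eq:phi} we have $F_0\le B$, and $B\ge L\ge\log4>1$. Inequalities \eqref{eq:drift}--\eqref{eq:count} did not use the normalization. Lemma~\ref{lem:cross} and \eqref{eq:drift} give
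\[
F_{k+1}-\log K\le\Big(1-\frac1{2n}\Big)(F_k-\log K).
\]
Hence at $k_0=\lceil2n\log B\rceil$ we have
\[
F_{k_0}\le\log K+Be^{-k_0/(2n)}\le\log K+1\le2L .
\]
Counting the steps from $k_0$ onwards as in \eqref{eq:count} proves the first claim.

If $\ell\le1\le s$, then $(s-1)(1/\ell-1)\ge0$, so $B\le s-1+1/\ell\le s/\ell$. Therefore $k_0\le2nL+1\le3nL$. For $\epsilon\le1$ the total is at most $(3+24)\,nL/\epsilon^2$.
\end{proof}

\section{Conclusion}

The convergence of Greedy Stochastic Sinkhorn follows from three short observations. The corrected violations add up to at most the initial divergence from $rc^\top$. The sampled violation is, in expectation, at least the average one. And the violations control the $\ell_1$ error through Cauchy--Schwarz. The same potential also bounds the variance and the stopping time, and accounts for the cost of an unnormalized start.

\end{document}
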